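# Bounded Regret in Portfolio Selection Using Stochastic Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study portfolio selection over $m$ assets in an adversarial market, where the player sees a noisy prediction of the next prices. We show that, for every fixed log-concave noise law, the regret against the best constant rebalanced portfolio can be kept bounded for all time. Up to a factor polylogarithmic in $m$, the optimal bound is $e^{\rho}$, where $\rho$ is the minimax regret of a single time step against a clairvoyant player. For log-normal noise of level $\sigma$, Cover's $\frac{m-1}{2}\log T$ becomes $\exp(\sigma\sqrt{2\log m}+O(\log\log m))$. We also show that, under log-normal noise, any positive transaction cost restores regret of order $m\log T$.

## 1 Introduction

A constant rebalanced portfolio (CRP) keeps fixed proportions of wealth in $m$ assets. Cover [6] showed that one can compete with the best CRP on every price sequence. The minimax regret in log-wealth over $T$ time steps is $\frac{m-1}{2}\log T+O_m(1)$ [15]. Thus the fraction of the best CRP's wealth that a player can guarantee tends to zero with time.

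Batu and Taptagaporn [2] asked what changes when prices remain adversarial but the player receives a stochastic prediction of the next price change. Their benchmark is the greedy portfolio that knows this change exactly. Without transaction costs, they obtained sublinear regret provided that the prediction errors tend to zero. With costs, they showed that their strategy has linear regret.

This leaves open what predictions are worth if they never improve. We answer this question for Cover's benchmark, and for a family of benchmarks that joins his to theirs.

### 1.1 Our Contributions

Suppose that log-returns are predicted with independent errors from a fixed log-concave law of standard deviation $\sigma$. This includes the three families considered in [2]. Put $\bar\sigma=\max\{1,\sigma\}$, and let $\rho\in[0,\log m]$ be the minimax regret of *one* time step against the best asset of that step. Without transaction costs, we prove that the minimax expected regret $V_T$ against the best CRP satisfies

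$$\min\{T,\lfloor e^{\rho-1}\rfloor\}\ \le\ V_T\ \le\ \min\{T\rho,\ C\bar\sigma^5e^{\rho}\log^3(m\bar\sigma)\},$$

where $C$ is an absolute constant (Theorem 8). No bound on the price changes is assumed. There are two main consequences.

- **The dependence on the horizon disappears**, however large the fixed noise level is. With probability one, our wealth stays above a positive (random) fraction of the best CRP's wealth forever (Theorem 4).
- **The number of assets is replaced by $e^\rho$.** For fixed bounded noise, the regret is $O(\log^3m)$. For fixed log-normal noise, it is $\exp(\sigma\sqrt{2\log m}+O(\log\log m))$, which is smaller than every power of $m$.

In these two cases the strategy takes time nearly linear in $m$ per step.

Both gains are lost under transaction costs. For log-normal predictions, any positive noise level together with any positive cost gives

$$\tfrac{m-1}{4}\le\liminf_{T\to\infty}\frac{V_T}{\log T}\le\limsup_{T\to\infty}\frac{V_T}{\log T}\le m-1$$

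(Theorem 9). Costs alone do not explain this: with two assets and exact predictions, the regret is bounded.

We have not optimised the constants or the powers of $\bar\sigma$ and $\log m$. The exact leading constant under transaction costs remains open.

### 1.2 Related Work

Barron and Cover [1] bounded the value of side information in a market of known law. Cover and Ordentlich [7] gave the side information to both the player and the benchmark, and their regret grows as $\log T$. Optimistic online algorithms [5, 16] have regret bounds governed by the accumulated prediction error. Tsai, Lin and Li [17] obtained bounds of this kind for portfolios with unrestricted price changes. At a fixed noise level, these bounds grow with $T$. Zhang, Zhao and Zomaya [18] gave a strategy that earns a constant fraction of the hindsight-optimal wealth under perfect forecasts and keeps a geometric-mean guarantee under adversarial ones. Jia et al. [11] studied stochastic side information for prediction with experts.

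Closest to our upper bound is the work of Bhaskara et al. [3]. They obtained horizon-independent regret by asking which of two sampled actions will be better in the coming step. Di Gregorio et al. [8] allow such comparisons to be noisy and infrequent. One component of our strategy is a version of this two-sample idea. These works concern bounded losses, whereas portfolio losses and their gradients are unbounded. The difference is essential: large price jumps are the source of the factor $e^\rho$, and they rule out regret polylogarithmic in $m$ under log-normal noise.

We also use the linearisation of Helmbold et al. [10], a mixture of learning rates in the spirit of [13], and a rearrangement argument from ranking theory [9]. The lower bound under costs combines consistent price systems [12] with the mutual-information method of universal prediction [14].

## 2 Preliminaries

There are $m\ge2$ assets. The price relatives at time $t$ form a non-zero vector $x_t\in[0,\infty)^m$. A portfolio is a point of the probability simplex $\mathcal B$, and $bx$ denotes a dot product. Logarithms are natural. Starting from wealth $1$, let $S_T(b)$ be the wealth of the CRP $b$ and $\hat S_T$ that of the player. Without costs, $S_T(b)=\prod_t bx_t$ and $\hat S_T=\prod_t\hat b_tx_t$. The regret is

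$$R_T=\max_{b\in\mathcal B}\log S_T(b)-\log\hat S_T.$$

When discussing a single time step, we drop $t$ and use subscripts for assets.

### 2.1 Transaction Costs

We use the model of [4, 2], with commission $c\in[0,1]$ on purchases. Selling one unit of wealth in one asset buys $q=1/(1+c)$ units in another. The initial allocation is free, and the player and the CRPs pay the same rate.

Let $g(b,x)$ be the largest number such that the holdings $(b_ix_i)_i$ can be traded into $g(b,x)\,b$. It is non-decreasing and positively homogeneous in $x$, and

$$\prod_t g(b,x_t)\le S_T(b)\le q^{-1}\prod_t g(b,x_t).$$

We take $c=0$ except in Section 3.3.

### 2.2 Problem Setting

At time $t$ the adversary fixes $x_t$. The player then sees the prediction

$$\tilde x_t(i)=x_t(i)\,e^{\xi_t(i)},\qquad i=1,\dots,m,$$

chooses $\hat b_t$, and finally observes $x_t$. The errors $\xi_t(i)$ are fresh independent draws from a known log-concave density $f$ with mean zero and standard deviation $\sigma>0$. We define

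$$V_T=\inf_{\text{strategies}}\ \sup_{x_1,\dots,x_T}\mathbb E[R_T].$$

A *rule* is a measurable map $\phi$ from predictions to portfolios. The one-step minimax regret is

$$\rho=\inf_\phi\sup_x\ \mathbb E\log\frac{\max_ix_i}{\phi(\tilde x)\,x}.$$

The uniform portfolio shows that $\rho\le\log m$. We need two consequences of log-concavity. Let $\Delta$ be the difference of two independent errors, and put $\gamma=1/(2\bar\sigma)$.

**Lemma 1.** *For $u\ge0$, we have $\Pr[\Delta>u]\le e^{-u/(3\bar\sigma)}$ and $\Pr[|\Delta|\le u]\ge\gamma\tanh(u/2)$.*

*Proof.* The law of $\Delta$ is symmetric and log-concave, with variance $2\sigma^2$. Its survival function is therefore log-concave. It equals $1/2$ at $0$ and, by Chebyshev's inequality, is at most $1/4$ at $2\bar\sigma$. Hence it is at most $2^{-u/(2\bar\sigma)}$ for all $u\ge0$, which gives the first claim. The function $u\mapsto\Pr[|\Delta|\le u]$ is concave and non-decreasing, so it is at least $\min\{u/(4\bar\sigma),1/2\}$. This gives the second claim. □

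Call a rule *ordered* if it commutes with permutations of the assets and gives weakly larger weights to larger predictions.

**Lemma 2.** *For each $r>\rho$ and $n\le m$, some ordered rule on $n$ assets has one-step regret at most $r$ for all $x\in(0,\infty)^n$. For such $x$, every ordered rule satisfies $\mathbb E\phi_i\ge\mathbb E\phi_j$ whenever $x_i\ge x_j$.*

*Proof.* Take a rule on $m$ assets with regret at most $r$. Pad the input with zeros, and move any weight on the added assets to the first asset. Then average over permutations of the $n$ assets. By concavity of the logarithm, the regret is still at most $r$.

Condition on the sorted log-predictions $z_1>\dots>z_n$. The rule gives rank $k$ a weight $\omega_k$ that depends only on $z$. An assignment $\pi$ of assets to ranks has probability proportional to $\prod_kf(z_k-\log x_{\pi(k)})$. Consider two assignments that differ by a transposition. By log-concavity, the one that gives the higher rank to the better asset is at least as likely.

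Suppose that $\omega_k<\omega_{k'}$ for some $k<k'$. Pair the assignments by transposing these two ranks. Exchanging $\omega_k$ and $\omega_{k'}$ exchanges the two returns in each pair, and gives the larger return to the likelier assignment. So sorting the weights does not decrease the expected log-return, which proves the first claim. The second follows by pairing the assignments that differ by transposing assets $i$ and $j$. □

Fix ordered rules for $n=1,\dots,m$ with regret at most $r$. For a set $I$ of assets, let $\phi^I$ apply the appropriate rule to the members of $I$ with positive predictions. If there are none, let $\phi^I$ be the uniform portfolio $\nu^I$ on $I$.

### 2.3 Portfolio Model

The strategy keeps a score for each asset and derives a base portfolio from the scores. It uses the prediction in three ways. *Comparisons* earn a small profit that pays for updating the scores. *Layers* capture large jumps of assets whose scores are not too low. *Alarms* capture large jumps of the remaining assets.

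Set

$$\delta=\frac{\gamma^2}{64},\qquad \eta=\frac1{6\bar\sigma+\log^2(2m)},\qquad A=\frac{50e^r}{\delta},\qquad D=\frac{12\cdot2^{k_0}A}{\delta},$$

where $k_0$ is the least non-negative integer with

$$em\sum_{j>k_0}8^je^{-2^j/4}\le\delta/6.\tag{1}$$

Let $l_0$ be the least positive integer such that

$$m\,(138\,\bar\sigma\,m\,l^2)^{3\bar\sigma}\le2^l\quad\text{for all }l\ge l_0.\tag{2}$$

Then $2^{k_0}=O(\log(m\bar\sigma))$ and $l_0=O(\bar\sigma\log(m\bar\sigma))$. Let $(\alpha_l)_{l\ge0}$ be the probability vector proportional to $2^{-l}(l_0/(l_0+l))^2$. The normalising sum lies in $[1,2]$, so

$$\alpha_l\le8\alpha_{l+1},\qquad\sum_l2^l\alpha_l\le2l_0,\qquad\alpha_l\ge\begin{cases}2^{-l}/8,&l\le l_0,\\2^{-l}/(8l^2),&l>l_0.\end{cases}\tag{3}$$

**Definition 3 (Portfolio Model).** The score vector $s\in\mathbb R^m$ is initially zero. At each time step, let the *leader* $a$ be an asset of largest score, and define

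$$p^l_i=\frac{e^{s_i/(2^lD)}}{\sum_je^{s_j/(2^lD)}},\qquad w=\sum_l\alpha_lp^l,$$

$$l(i)=\min\{l\ge0:s_a-s_i\le2^lD\},\qquad U_i=2^{l(i)}A.$$

Given $\tilde x$, form three portfolios.

1. *Comparisons.* Let $b^{\rm cmp}_i=w_i\big(1+\frac\gamma4\sum_jw_j\operatorname{sgn}(\tilde x_i-\tilde x_j)\big)$.
2. *Layers.* Sort the weights as $w_{(1)}\ge\dots\ge w_{(m)}$, with $w_{(m+1)}=0$. Let $I_n$ consist of the first $n$ assets in this order, and put $\lambda_n=n(w_{(n)}-w_{(n+1)})$. Then $w=\sum_n\lambda_n\nu^{I_n}$. Let $b^{\rm lay}=\sum_n\lambda_n\phi^{I_n}(\tilde x)$.
3. *Alarms.* Start from $w$. For each $i$ with $l(i)>l_0$, pool the weight $w_i$ with weight $2^{-l(i)}$ taken from the leader. Place the pool on $i$ if $\tilde x_i>e^{\tau_i}\tilde x_a$, and on $a$ otherwise. Here $\tau_i$ satisfies $\Pr[\Delta>\tau_i]=w_i/(w_i+2^{-l(i)})$. Call the result $b^{\rm al}$.

Play

$$\hat b=\tfrac12b^{\rm cmp}+(\tfrac12-\delta)w+\tfrac\delta2(b^{\rm lay}+b^{\rm al}).$$

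After observing $x$, put $\bar x=x/(wx)$ and compute

$$H=\sum_iw_i\frac{(\bar x_i-1)^2}{\bar x_i+1},\qquad G=\max\Big\{(1+\delta H)\,wx,\ \max_i\frac{x_i}{U_i}\Big\}.$$

Finally, add $x_i/G-1$ to each score $s_i$.

The alarm portfolio is feasible because $w_a\ge1/m$ and $2^{-l_0}\le m^{-2}$. Note also that $0\le H\le2$, and that for all $i,j$,

$$p_i^{l(i)}\ge p_j^{l(i)}/e,\qquad\text{and hence}\qquad w_i\ge\alpha_{l(i)}/(em).\tag{4}$$

## 3 Main Results

We first bound the regret of this model. We then show that the factor $e^\rho$ is necessary, and finally turn to transaction costs.

### 3.1 Horizon-Free Regret Bound

**Theorem 4.** *Let $K=2l_0D\log m=O(\bar\sigma^5e^r\log^3(m\bar\sigma))$. Even if $x_t$ depends on all earlier predictions and portfolios, the model of Definition 3 satisfies*

$$\Pr\Big[\sup_TR_T>K+u\Big]\le e^{-\eta u}\qquad\text{for all }u\ge0.$$

*In particular, $\mathbb E[\sup_TR_T]\le K+1/\eta$.*

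The proof has two parts. Lemmas 5 and 6 show that the player's random return is worth at least $G$. Lemma 7 shows that no CRP gets far ahead of the product of the $G$'s.

For a positive random variable $Y$, write $\langle Y\rangle=(\mathbb EY^{-\eta})^{-1/\eta}$. This functional is monotone and homogeneous, and it is superadditive by the reverse Minkowski inequality. Since $\eta\le1$, it is at least $1/\mathbb E[1/Y]$. In the three lemmas, $s$ and $x$ are fixed and only the prediction is random. By homogeneity we assume that $wx=1$.

**Lemma 5.** $\langle\hat bx\rangle\ge1+\delta H$.

*Proof.* We have $b^{\rm cmp}x=1+\frac\gamma4Z$, where

$$Z=\tfrac12\sum_{i,j}w_iw_j(x_i-x_j)\operatorname{sgn}(\tilde x_i-\tilde x_j).$$

Put $B=\sum_{i,j}w_iw_j(x_i-x_j)^2/(x_i+x_j)$, with $0/0=0$. Jensen's inequality in $x_j$ gives $B\ge H$. For $x_i>x_j$, Lemma 1 gives

$$\mathbb E\operatorname{sgn}(\tilde x_i-\tilde x_j)=\Pr\big[|\Delta|\le\log(x_i/x_j)\big]\ge\gamma\,\frac{x_i-x_j}{x_i+x_j}.$$

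Hence $\mathbb EZ\ge\gamma B/2$. Also $|Z|\le1$, and $Z^2\le B/2$ by Cauchy–Schwarz. Using $1/(1+z)\le1-z+2z^2$ for $z\ge-1/2$, we get

$$\mathbb E\frac1{b^{\rm cmp}x}\le1-\frac{\gamma^2B}8+\frac{\gamma^2B}{16}\le1-4\delta H.$$

Thus $\langle b^{\rm cmp}x\rangle\ge1+4\delta H$.

Next, let $b'=(b^{\rm lay}+b^{\rm al})/2$. We claim that every non-increasing function $\psi$ satisfies

$$\mathbb E\sum_ib'_i\,\psi(x_i)\le\sum_iw_i\,\psi(x_i).\tag{5}$$

Within a layer, Lemma 2 shows that the expected weights are ordered like the $x_i$. Chebyshev's sum inequality then gives (5) for $b^{\rm lay}$. In an alarm pool, the expected weight on $i$ is at least $w_i$ if $x_i>x_a$, and at most $w_i$ if $x_i<x_a$. This gives (5) for $b^{\rm al}$.

Take $\psi(v)=1/(1-2\delta+2\delta v)$, which is convex and decreasing on $[0,\infty)$. Since $1-2\delta\ge2\delta$,

$$\psi(v)=1-2\delta(v-1)+\frac{4\delta^2(v-1)^2}{1-2\delta+2\delta v}\le1-2\delta(v-1)+2\delta\frac{(v-1)^2}{v+1}.$$

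By Jensen's inequality and (5), $\mathbb E\psi(b'x)\le1+2\delta H$. Hence $\langle1-2\delta+2\delta\,b'x\rangle\ge1-2\delta H$. The return $\hat bx$ is the average of $b^{\rm cmp}x$ and $1-2\delta+2\delta\,b'x$, so superadditivity completes the proof. □

**Lemma 6.** $\langle\hat bx\rangle\ge x_i/U_i$ *for every asset $i$.*

*Proof.* Assume that $x_i>0$, and write $l=l(i)$.

**Case 1 ($l\le l_0$).** By (3) and (4), the layers containing $i$ have total weight

$$\sum_{n:\,i\in I_n}\lambda_n=\sum_j\min\{w_i,w_j\}\ge\alpha_l\sum_j\min\{p^l_i,p^l_j\}\ge\frac{2^{-l}}{8e}.$$

For such a layer, let $x^*=\max_{j\in I_n}x_j\ge x_i$ and $Y_n=(\nu^{I_n}+\phi^{I_n})x$. The variable $\log(x^*/Y_n)$ has mean at most $r$ and lies in $[-\log2,\log m]$. Hoeffding's lemma gives

$$\mathbb E(x^*/Y_n)^\eta\le\exp\big(\eta r+\eta^2\log^2(2m)/8\big),$$

so $\langle Y_n\rangle\ge x_ie^{-r-1/8}$. Since $\hat b\ge\frac\delta2(w+b^{\rm lay})$ component-wise,

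$$\langle\hat bx\rangle\ge\frac{\delta\,2^{-l}e^{-r}}{16e^{9/8}}\,x_i\ge\frac{x_i}{U_i}.$$

**Case 2 ($l>l_0$).** By (3) and (4), $w_i/(w_i+2^{-l})\ge1/(23ml^2)$. Lemma 1 then gives $\tau_i\le3\bar\sigma\log(23ml^2)$. With $u=3\bar\sigma\log(6\bar\sigma)$, condition (2) yields $me^{\tau_i+u}\le2^l$.

If the pool is placed on $i$, then $\hat bx\ge\frac\delta22^{-l}x_i$. Otherwise $x_a\ge x_ie^{\Delta-\tau_i}$, where $\Delta=\xi_i-\xi_a$. As $\hat b_a\ge\delta/(2m)$, we then have $\hat bx\ge\frac\delta22^{-l}x_ie^{\Delta+u}$. In both cases,

$$\hat bx\ge\tfrac\delta22^{-l}x_ie^{-W},\qquad W=\max\{0,-\Delta-u\}.$$

By Lemma 1, $\Pr[W>v]\le e^{-v/(3\bar\sigma)}/(6\bar\sigma)$ for $v\ge0$. Since $\eta\le1/(6\bar\sigma)$, integration gives $\mathbb Ee^{\eta W}\le1+\eta$. Therefore $\langle\hat bx\rangle\ge\delta2^{-l}x_i/(2e)\ge x_i/U_i$. □

**Lemma 7.** *The score update does not increase the potential*

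$$\Psi(s)=\sum_l\alpha_l\,2^lD\,\log\sum_ie^{s_i/(2^lD)}.$$

*Proof.* Let $u_i=x_i/G-1$. By the definition of $G$, we have $-1\le u_i\le U_i$, and so $1\le2+u_i\le2U_i$. Apply $\log z\le z-1$ and $e^z\le1+z+\frac12z^2e^{\max\{z,0\}}$ at each level. This gives

$$\Psi(s+u)-\Psi(s)\le\sum_iw_iu_i+\sum_iE_i\frac{u_i^2}{2+u_i},$$

where

$$E_i=\sum_l\alpha_lp_i^l\,v_{il}\,e^{v_{il}},\qquad v_{il}=\frac{U_i}{2^lD}.$$

We claim that $E_i\le\delta w_i/3$. Write $j=l(i)-l$, so that $v_{il}=2^{j-k_0}\delta/12$. The terms with $j\le k_0$ have $v_{il}e^{v_{il}}\le\delta/6$, and together contribute at most $\delta w_i/6$.

If $j>k_0$, then $l(i)\ge1$ and $s_a-s_i>2^{l(i)-1}D$. Consequently,

$$p_i^l\le e^{-2^{j-1}},\qquad v_{il}e^{v_{il}}\le e^{2v_{il}}\le e^{2^j/4},\qquad\alpha_l\le8^j\alpha_{l(i)}\le8^jem\,w_i.$$

By (1), these terms also contribute at most $\delta w_i/6$. This proves the claim.

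The change in potential is therefore at most $\sum_iw_ih(u_i)$, where $h(u)=u+\frac\delta3\frac{u^2}{2+u}$. The function $h$ is increasing on $[-1,\infty)$, so we may replace $G$ by its lower bound $G_1=1+\delta H$. We obtain

$$\Psi(s+u)-\Psi(s)\le\frac1{G_1}\Big(-\delta H+\frac\delta3\sum_iw_i\frac{(x_i-G_1)^2}{x_i+G_1}\Big).$$

Since $(x_i-G_1)^2\le2(x_i-1)^2+2\delta^2H^2$, the last sum is at most $2H+2\delta^2H^2\le3H$. □

*Proof of Theorem 4.* By Lemma 7 and (3), at all times $\max_is_i\le\Psi(s)\le\Psi(0)\le K$. So, for every $b\in\mathcal B$ and every $T$,

$$\sum_{t=1}^T\log\frac{bx_t}{G_t}\le\sum_{t=1}^T\Big(\frac{bx_t}{G_t}-1\Big)\le K.$$

Thus $R_T\le K+\eta^{-1}\log M_T$, where $M_T=\prod_{t\le T}(G_t/\hat b_tx_t)^\eta$. Given the past and $x_t$, the number $G_t$ is fixed. By Lemmas 5 and 6, the $t$-th factor has conditional expectation at most $1$. Hence $M_T$ is a non-negative supermartingale starting at $1$, and the maximal inequality gives $\Pr[\sup_TM_T>e^{\eta u}]\le e^{-\eta u}$. □

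### 3.2 Minimax Regret

We state the result for a family of benchmarks. For $1\le J\le T$, let the benchmark divide time into $J$ intervals and use a CRP on each, all chosen in hindsight. Let $V_{T,J}$ be the corresponding minimax expected regret. Then $V_{T,1}=V_T$, while $J=T$ gives the greedy benchmark of [2].

**Theorem 8.** *There is an absolute constant $C$ such that*

$$\min\{T,\ J\lfloor e^{\rho-1}\rfloor\}\le V_{T,J}\le\min\big\{T\rho,\ CJ\bar\sigma^5e^\rho\log^3(m\bar\sigma)+(J-1)\log T\big\}.$$

*Proof.* Repeating a nearly optimal one-step rule gives $V_{T,J}\le T\rho$. For the other upper bound, divide the initial wealth equally among the at most $T^{J-1}$ partitions. For each partition, run Definition 3 with $r=\rho+1$, restarting on every interval. Now apply Theorem 4 to each interval of the best partition.

For the lower bound, fix a strategy and $\varepsilon>0$. Suppose that $x_1,\dots,x_{t-1}$ have been chosen. Average the portfolio $\hat b_t$ over the earlier errors and any internal randomness, keeping the current prediction as an argument. This defines a rule. By Jensen's inequality and the definition of $\rho$, some $x_t$ satisfies

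$$\mathbb E\log\hat b_tx_t\le\log\max_ix_t(i)-\rho+\varepsilon.$$

Put $n=\lfloor e^{\rho-1}\rfloor$. Choose the first $\min\{T,Jn\}$ price vectors in this way, and let the rest equal $(1,\dots,1)$. If $n=0$, there is nothing more to prove. Otherwise, divide the chosen steps into at most $J$ blocks of length at most $n$. On each block, use the CRP that averages the unit vectors of the best assets of its steps. Its return at time $t$ is at least $\max_ix_t(i)/n$. Each chosen step thus contributes expected regret at least $\rho-\varepsilon-\log n\ge1-\varepsilon$. Let $\varepsilon\to0$. □

For fixed $\sigma$ and $\rho\ge1$, this determines $V_T$ as $\min\{T,e^\rho\}$ up to a factor $O(\log^3m)$. For $\rho<1$, it bounds $V_T$ by $O(\log^3m)$.

### 3.3 Logarithmic Regret for Non-zero Transaction Costs

Under costs, the adversary can hide rare jumps among many quiet steps. A prediction that suggests a jump is then almost always false, and acting on it costs more than it earns. The notation introduced in the following proof is local to it.

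**Theorem 9.** *Let $m\ge2$ and $0<c\le1$, and let the errors be $\mathcal N(0,\sigma^2)$ with $\sigma>0$. Then*

$$\frac{m-1}4\le\liminf_{T\to\infty}\frac{V_T}{\log T}\le\limsup_{T\to\infty}\frac{V_T}{\log T}\le m-1.$$

*Proof.* Blum and Kalai [4] guarantee $R_T\le(m-1)\log((1+c)T+1)$ without predictions. This gives the upper bound.

For the lower bound, fix an integer $p\ge1$ and take $T$ large. Implicit constants may depend on $m,c,\sigma,p$. Put

$$n=T^{p/(2p+1)},\qquad\varepsilon=n/T,\qquad q'=q(1+1/n)<1.$$

Note that $\varepsilon^{p+1}n^p=1/T$. By conditioning on the player's internal randomness, we may assume that the strategy is deterministic.

**Step 1 (The markets).** For each asset $k$, let $x^k$ equal $1$ at $k$ and $\zeta$ elsewhere. Let $z^k$ equal $q'$ at $k$ and $1$ elsewhere. Let $a^k$ be their component-wise product. Define $Q(j,k)$ by the linear equations

$$\sum_kQ(j,k)\,a^k=z^j.\tag{6}$$

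As $\zeta\to0$, $Q(j,k)$ tends to $z^j_k/q'\in[1,2]$, uniformly in $q'\in[1/2,1]$. Fix $\zeta\in(0,1/4]$, independently of $T$, so that every $Q(j,k)$ lies in $[1/2,3]$.

For $b\in\mathcal B$, define a market with a state $j$, initially $1$. With probability $1-\varepsilon$, the step is quiet: $x_t=(1,\dots,1)$ and the state is unchanged. With probability $\varepsilon Q(j,k)\,ba^k/bz^j$, there is a jump: $x_t=x^k$ and the state becomes $k$. By (6), these probabilities sum to one. Let $P_b$ be the law of the history of prices and predictions, and let $j_t$ be the state after step $t$.

Define a finite measure $\mathbb Q$ in the same way, with the same prediction noise, but with jump weights $\varepsilon Q(j,k)$. Then

$$\frac{dP_b}{d\mathbb Q}=\frac{bz^{j_T}}{bz^{j_0}}\prod_{\text{jump times }t}\frac{ba^{j_t}}{bz^{j_t}}.$$

After the jump $x^k$, the CRP sells asset $k$ and buys the others. Balancing these trades gives

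$$g(b,x^k)=\frac{qb_k+\zeta(1-b_k)}{qb_k+1-b_k}\ge\frac1{1+1/n}\cdot\frac{ba^k}{bz^k}.$$

The expected number of jumps is $n$, and $bz^j\in[1/2,1]$. Therefore

$$\mathbb E_{P_b}\log S_T(b)\ge\mathbb E_{P_b}\log\frac{dP_b}{d\mathbb Q}-1-\log2.\tag{7}$$

**Step 2 (The player's wealth).** We show that every strategy satisfies

$$\int\hat S_T\,d\mathbb Q=O(1).\tag{8}$$

Value holdings $h$ in state $j$ at $z^jh$. Fix a history of at least one step that ends with $(h,j)$. Let $h(y)$ be the holdings after the player sees the next log-prediction $y$ and trades. Let $f_0$ and $f_k$ be the densities of $y$ for a quiet step and for the jump $x^k$. The $\mathbb Q$-integral of the next value is $\int v(y)h(y)\,dy$, where

$$v(y)=(1-\varepsilon)f_0(y)z^j+u(y),\qquad u(y)=\varepsilon\sum_kQ(j,k)f_k(y)a^k.$$

By (6), $\int v(y)\,dy=z^j$.

Obtain $v'(y)$ from $v(y)$ by capping every component of $u(y)$ at $(1-\varepsilon)f_0(y)/n$. The smallest component of $v'(y)$ is at least $q'/(1+1/n)=q$ times the largest. So no trade increases the value of holdings measured by $v'(y)$, and

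$$v'(y)h(y)\le v'(y)h\le v(y)h.$$

Put $F=\sum_{k\ge1}f_k$. Using $(\alpha-\beta)_+\le\alpha^{p+1}/\beta^p$ for $\alpha,\beta>0$, we get

$$\int\|v(y)-v'(y)\|_\infty\,dy\le\frac{(3\varepsilon)^{p+1}n^p}{(1-\varepsilon)^p}\int\frac{F^{p+1}}{f_0^p}\,dy=O(1/T).$$

The last integral is finite because the densities are Gaussian with a common covariance. Also $\|h(y)\|_1\le\|h\|_1\le2z^jh$. Hence

$$\int v(y)h(y)\,dy\le(1+O(1/T))\,z^jh.$$

In the first step every component of $h(y)$ is at most $1$, so the corresponding integral is at most $m$. Iterating, and noting that wealth is at most twice value, proves (8).

**Step 3 (Information).** Draw $b$ uniformly from $\mathcal B$, and let $\bar P$ be the mixture of the $P_b$. Jensen's inequality and (8) give

$$\mathbb E\log\hat S_T\le\mathbb E\log\frac{d\bar P}{d\mathbb Q}+O(1).$$

Subtracting this from (7),

$$\mathbb ER_T\ge\mathbb E\log\frac{dP_b}{d\bar P}-O(1)=I(b;\text{history})-O(1),\tag{9}$$

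where $I$ denotes mutual information. To bound it, define

$$Y_k=\frac1n\sum_t\frac{\mathbf 1[x_t=x^k]}{Q(j_{t-1},k)},\qquad\Gamma=\frac1T\sum_t\frac1{bz^{j_{t-1}}}\ge1.$$

Given $b$, the difference $Y_k-\Gamma\,ba^k$ is a sum of martingale differences. Its second moment is at most $4\varepsilon T/n^2=4/n$.

Normalising two non-negative vectors $Y,Y'$ to have sum one leaves them at $\ell_1$-distance at most $2\|Y-Y'\|_1/\|Y'\|_1$. (If $Y=0$, normalise it arbitrarily.) So the normalised $Y$ estimates the vector with components

$$\frac{ba^k}{\sum_iba^i}=\frac{\zeta+(q'-\zeta)b_k}{q'+(m-1)\zeta}$$

with mean squared error $O(1/n)$. Since $q'-\zeta\ge1/4$, inverting this affine map estimates $b$ with mean squared error $O(1/n)$.

The Gaussian law maximises differential entropy for a given second moment. Applied to the first $m-1$ coordinates of the estimation error, this gives $I(b;\text{history})\ge\frac{m-1}2\log n-O(1)$. The prices were drawn independently of the errors. Thus (9) yields a fixed price sequence with

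$$\mathbb ER_T\ge\frac{(m-1)p}{2(2p+1)}\log T-O(1).$$

Let $T\to\infty$ and then $p\to\infty$. □

The noise is essential here, at least for two assets.

**Proposition 10.** *For $m=2$, $c>0$ and exact predictions, some strategy has $R_T\le\log(2/q)$ on every price sequence.*

*Proof.* Start two accounts with wealth $1/2$ each. Account $i$ stays in asset $i$, except that it makes a one-step round trip to the other asset whenever this is profitable. Its return is $x'_i=\max\{x_i,q^2\max_jx_j\}$, so $x'_1/x'_2\in[q^2,q^{-2}]$.

Fix $b=(\beta,1-\beta)$. Then

$$g(b,(e^y,1))=\frac{q\beta e^y+1-\beta}{q\beta+1-\beta}\quad(y\ge0),\qquad g(b,(e^y,1))=\frac{\beta e^y+q(1-\beta)}{\beta+q(1-\beta)}\quad(y\le0).$$

The logarithm of this function vanishes at $0$ and is convex on each half-line. By substitution, its values at $y=\pm2\log(1/q)$ are $\pm2\pi_b\log(1/q)$ for a single number $\pi_b\in[0,1]$. It is therefore at most $\pi_by$ between these points. Hence

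$$g(b,x)\le g(b,x')\le(x_1')^{\pi_b}(x_2')^{1-\pi_b}.$$

Multiplying over time, the richer account has wealth at least $\frac12\prod_tg(b,x_t)\ge\frac q2S_T(b)$. □

## 4 Special Cases for the Distributions of Predictions

We return to $c=0$. For $\kappa>0$, the *power rule* $\phi_i\propto\tilde x_i^\kappa$ is ordered, so it can be used in Definition 3.

**Lemma 11.** *On at most $m$ assets, the power rule has one-step regret at most $(\log m+\log\mathbb Ee^{\kappa\xi})/(1+\kappa)$.*

*Proof.* Let $W_i=e^{\kappa\xi_i}/\sum_je^{\kappa\xi_j}$. By the power-mean inequality, for every $i$,

$$\phi x=\frac{\sum_jW_jx_j^{1+\kappa}}{\sum_jW_jx_j^\kappa}\ge\Big(\sum_jW_jx_j^{1+\kappa}\Big)^{1/(1+\kappa)}\ge x_iW_i^{1/(1+\kappa)}.$$

Since $\mathbb E\xi_i=0$, Jensen's inequality gives $\mathbb E\log(1/W_i)\le\log m+\log\mathbb Ee^{\kappa\xi}$. □

### 4.1 Log-Uniformly and Log-Linearly Distributed Predictions

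For the uniform and triangular densities on $[-h,h]$, we have $\log\mathbb Ee^{\kappa\xi}\le\kappa h$. Taking $\kappa=\log m$ gives $r\le h+1$. For every fixed $h$, Theorem 4 then yields

$$\mathbb E\Big[\sup_TR_T\Big]=O_h(\log^3m).$$

### 4.2 Log-Normally Distributed Predictions

Let $\xi\sim\mathcal N(0,\sigma^2)$, and let

$$\bar\rho=\sqrt{\sigma^4+2\sigma^2\log m}-\sigma^2.$$

This is the positive solution of $\bar\rho+\bar\rho^2/(2\sigma^2)=\log m$.

**Proposition 12.** *With $d=\min\{\sigma,\bar\rho/\sigma\}\sqrt{\log(2\log m)}$, we have $\bar\rho-d-2\le\rho\le\bar\rho$.*

*Proof.* Lemma 11 with $\kappa=\bar\rho/\sigma^2$ gives the upper bound.

For the lower bound, we may assume that $y=\bar\rho-d>0$. Let $x$ equal $e^y$ at a uniformly random asset $i$, and $1$ elsewhere. Given $i$, let $\Lambda$ be the likelihood ratio of the prediction relative to its law under $x=(1,\dots,1)$. Then $\log\Lambda=v^2/2+vN$, where $N$ is standard normal and $v=y/\sigma\le\sqrt{2\log m}$.

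Every rule satisfies $\mathbb E[\phi_i/\Lambda]=1/m$, and

$$\phi x\le1+\phi_ie^y\le(1+m\phi_i/\Lambda)\max\{1,\Lambda e^y/m\}.$$

By Jensen's inequality, the first factor has expected logarithm at most $\log2$. For the second factor, $\log(\Lambda e^y/m)\le vN-\mu$, where $\mu=d(1+y/\sigma^2)$. Now $\mu/v=d(\sigma/y+1/\sigma)\ge\sqrt{\log(2\log m)}$, so

$$\mathbb E(vN-\mu)_+\le v\,e^{-\mu^2/(2v^2)}\le1.$$

Hence $\rho\ge y-\log2-1$. □

Combining this with Theorem 8 gives the dependence on the number of assets.

**Corollary 13.** *Let $m\to\infty$. For fixed $\sigma>0$,*

$$\sup_TV_T=\exp\big(\sigma\sqrt{2\log m}+O(\log\log m)\big).$$

*If instead $\sigma^2=\beta\log m$ for a fixed $\beta>0$, then*

$$\sup_TV_T=m^{\sqrt{\beta^2+2\beta}-\beta+o(1)}.$$

The exponent rises from $0$ to $1$ as $\beta$ grows. So the linear dependence on $m$ in Cover's problem returns only when the noise variance is much larger than $\log m$.

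## 5 Portfolio Computation

Suppose that the power rule is used, with $r\le\log m+1$, and that the horizon $T$ is known. The scores lie in $[-T,K]$, so no level $l(i)$ exceeds $L=\lceil\log_2(K+T)\rceil$. We may truncate $(\alpha_l)$ at $L$ and renormalise. The inequalities (3) still hold on the retained levels, and the analysis is unchanged. Computing $w$ then takes $O(mL)$ operations.

The comparison portfolio is obtained by sorting $\tilde x$ and taking prefix sums of $w$. For the layers, label the assets in decreasing order of $w$. When all predictions are positive,

$$b_i^{\rm lay}=\tilde x_i^\kappa\sum_{n\ge i}\frac{\lambda_n}{\sum_{j\le n}\tilde x_j^\kappa},$$

which takes one prefix sum and one suffix sum. Layers whose predictions all vanish need one more suffix sum. Each alarm is decided by evaluating the survival function of $\Delta$ at $\log(\tilde x_i/\tilde x_a)$. The score update takes $O(m)$ operations.

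A time step therefore takes $O(m\log(m\bar\sigma T))$ elementary real operations and at most $m$ evaluations of a one-dimensional distribution function.
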